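\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bXb}{\overline{\boldsymbol{X}}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\Expected}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hth}{\widehat{\theta}}

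\title{A Short Power Analysis of Johnson--Lindenstrauss Knockoffs\\ via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tao and Javanmard on the asymptotic power and false discovery proportion of Model-X knockoffs privatized by the Johnson--Lindenstrauss Transform (JLT). The hypotheses of that theorem force the private design to be tall and nearly orthogonal. The debiased Lasso can therefore be written through two least squares fits, each with exactly Gaussian noise. This couples the feature statistics with independent ones, and the theorem follows by counting. The proof uses only second moments and basic properties of Gaussian vectors. It needs no error bound for the Lasso and only one of the four original growth conditions. We also give a separate short proof of their debiasing theorem at every sparsity level.
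\end{abstract}

\section{Introduction}

\subsection{Differentially Private FDR Control}
Variable selection on sensitive records has to limit both false findings and the information released about individuals. The knockoff filter \citep{BC15,CFJL18} achieves the first goal by controlling the false discovery rate (FDR). Differential privacy formalizes the second. \cite{DSZ21} combined privacy with the Benjamini--Hochberg procedure, and \cite{CFG25} add noise to knockoff statistics.

\cite{TJ25} privatize the data themselves with a Gaussian projection and then apply the knockoff filter to a debiased Lasso. Privacy and finite-sample FDR control are inherited from these two ingredients. Their main result concerns utility: it bounds the power, the false discovery proportion (FDP) and the knockoff estimate of the FDP by explicit Gaussian probabilities \citep[Section 4.2, Theorem 6]{TJ25}.

Their proof, the only one we know of, fills Appendices C--G of that paper. The bias is expanded into seven terms and controlled through concentration bounds, a compatibility condition and an $\ell_1$ error bound for the Lasso. The covariance of the noise is handled by the Hanson--Wright and Gaussian Poincar\'e inequalities. The dependence between selections is then bounded using Gaussian maximal correlation and Pinsker's inequality.

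\subsection{Regression after the Johnson--Lindenstrauss Transform}
\cite{BBDS12} showed that the JLT preserves privacy. \cite{Sheffet17} observed that least squares on the output of the mechanism used here is a projected ridge regression. Given the data, a Gaussian projection produces an exact Gaussian linear model, centered at the full-data fit \citep[Section 3.1]{AAR21}. We combine these two facts with the familiar relation between the Lasso and least squares for an invertible Gram matrix, and rederive all three where they are used.

Comparing knockoff statistics with independent Gaussian ones is an established route to power formulas in the non-private setting \citep{WSBBC20,WJ20}. For the debiasing theorem we use the primal--dual witness method of \cite{Wainwright09}, which \cite{ZLW09} combined with the preservation of inner products to study the Lasso on projected data.

\subsection{Our Contribution and Overview}
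We start from an observation about the hypotheses. The power theorem assumes that a constant fraction of the $p$ variables is non-null. In that case its growth conditions force both the sample size and the projection dimension to be much larger than $p^2$, so the tools of sparse regression can be set aside.
\begin{itemize}
\item We derive an exact formula, \eqref{eq:exact}, for the debiased private Lasso. The Lasso enters it only through a vector with entries in $[-\lambda,\lambda]$. The formula replaces both the bias analysis and the covariance analysis.
\item We deduce the power theorem by counting independent events. Three of the four growth conditions and the Lipschitz assumption on the statistic are not needed.
\item We give a short proof of the debiasing theorem \citep[Theorem 5]{TJ25}. Our proof of the power theorem does not use it, but it also covers sparse models with $p>n$.
\end{itemize}
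Sections~\ref{sec:prelim} and~\ref{sec:method} recall the model and the procedure, and Section~\ref{sec:analysis} states the results. Appendices~\ref{pf:rates}--\ref{pf:main} contain the whole proof of the power theorem. Appendix~\ref{pf:debias} proves the debiasing theorem, and Appendix~\ref{pf:range} extends the power theorem to smaller samples.

\section{Preliminary}\label{sec:prelim}
\textbf{Notation.} Matrices are set in boldface. Their operator, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $|\cdot|_\infty$. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one.

\subsection{Model-X Knockoffs}
There are $p$ variables with i.i.d.\ entries, so their knockoffs are independent copies. Put $d=2p$ and let $\bX\in\mbR^{n\times d}$ hold the variables followed by their knockoffs. The response is
\[
y=\bX\theta_0+\xi\,,
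\]
where $\theta_0\in\mbR^d$ is deterministic, with support $S_0\subseteq[p]$ of size $s_0$. Given statistics $W_1,\dots,W_p$ and a threshold $t>0$, the variables with $W_j\ge t$ are selected. For $J\subseteq[p]$ let $N^\pm_J(t)=|\{j\in J:\pm W_j\ge t\}|$. The quantities of interest are
\begin{equation}\label{eq:criteria}
\widehat{\FDP}(t)=\frac{1+N^-_{[p]}(t)}{N^+_{[p]}(t)\vee1}\,,\qquad
\FDP(t)=\frac{N^+_{[p]\setminus S_0}(t)}{N^+_{[p]}(t)\vee1}\,,\qquad
\Power(t)=\frac{N^+_{S_0}(t)}{s_0}\,.
\end{equation}

\subsection{Differential Privacy and the JLT}
Let $\bR\in\mbR^{r\times(n+d+1)}$ have i.i.d.\ $\mcN(0,1/r)$ entries, independent of the data. The mechanism releases
\[
\bX^*=\bR\bXb\,,\quad y^*=\bR\bar y\,,\qquad\text{where}\qquad
\bXb=\begin{bmatrix}\bX\\ w\bI_d\\ 0\end{bmatrix},\quad
\bar y=\begin{bmatrix}y\\0\\w\end{bmatrix}.
\]
For privacy parameters $(\epsilon,\delta)$ and a bound $B$ on the row norms, \cite{TJ25}, following \cite{Sheffet17}, take
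\begin{equation}\label{eq:w}
w^2=\frac{4B^2}{\epsilon}\Big(\sqrt{2r\log(4/\delta)}+\log(4/\delta)\Big)\,.
\end{equation}
Our proofs allow any deterministic $w>0$. We write
\[
\tau=\frac{w^2}{n}\,,\qquad \phi_w=1+\tau\,,\qquad
\bS=\frac1n\bX^\top\bX\,,\qquad \bS_*=\frac1n\bX^{*\top}\bX^*\,.
\]

\section{Methodology}\label{sec:method}
We recall the feature statistics of \cite{TJ25}, which adapt the debiased Lasso of \cite{JM14}. Let $\hth^*$ be any minimizer of
\begin{equation}\label{eq:lasso}
\frac1{2n}\|y^*-\bX^*\theta\|_2^2+\lambda\|\theta\|_1\,.
\end{equation}
The debiased private Lasso is
\begin{equation}\label{eq:debiased}
\hth^u=\phi_w\hth^*+u(\hth^*)\,,\qquad u(\theta):=\frac1n\bX^{*\top}(y^*-\bX^*\theta)\,.
\end{equation}
A vector $\theta$ minimizes \eqref{eq:lasso} exactly when $u(\theta)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\theta$. In particular, $\|u(\hth^*)\|_\infty\le\lambda$.

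With $\sigma$ the noise level and $C_\lambda>0$ a constant, set
\[
\lambda=C_\lambda\sigma\max\bigg\{\sqrt{\frac{\log p}{n}},\sqrt{\frac{(\log p)^3}{r}}\bigg\}\,,\qquad
\rho_n^2=\frac{n+r+1+w^2}{nr}\,,\qquad
\kappa_n=2\lambda\sqrt{s_0}+\tau\,.
\]
The feature statistics are $W_j=f(\hth^u_j;\sigma\rho_n)-f(\hth^u_{j+p};\sigma\rho_n)$ for $j\in[p]$.

\section{Analysis of Power and FDR for JL Knockoffs}\label{sec:analysis}
As in \cite{TJ25}, the parameters $p,s_0,r,\epsilon,\delta$ depend on $n$, with $p,r\to\infty$, and the constants $b$ and $\sigma$ below are fixed. The following assumptions are in force throughout.

\begin{assumption}
The entries of $\bX$ are i.i.d., with mean $0$, variance $1$ and values in $[-b,b]$. The noise $\xi\sim\mcN(0,\sigma^2\bI_n)$, with $\sigma>0$, is independent of $\bX$. The signal satisfies $\|\theta_0\|_2=1$.
\end{assumption}

\begin{assumption}\label{ass:f}
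The function $f:\mbR^2\to[0,\infty)$ satisfies $f(kx;ka)=kf(x;a)$ for $k>0$. The function $f(\cdot\,;1)$ is even, unbounded, and non-decreasing on $[0,\infty)$.
\end{assumption}

Tao and Javanmard impose four growth conditions. We need only their third and fourth:
\begin{align}
\frac{\sqrt{s_0}}{\sigma\rho_n}
&=o\bigg(\min\bigg\{\frac n{w^2}\sqrt{\frac r{\log p}},\frac{\sqrt{nr}}{w\log p}\bigg\}\bigg)\,,\tag{C3}\label{C3}\\
\frac{4\kappa_n^2}{\sigma\rho_n\lambda\phi_w}
&=o\bigg(\min\bigg\{\sqrt{\frac n{\log p}},\sqrt{\frac r{\log p}},\frac n{w^2}\sqrt{\frac r{\log p}},\frac{\sqrt{nr}}{w\log p}\bigg\}\bigg)\,.\tag{C4}\label{C4}
\end{align}
Writing $\log(2p)$ for $\log p$, here or in $\lambda$, changes none of the arguments.

\subsection{Distributional Characterization of Debiased Private Lasso}
The first lemma, proved in Appendix~\ref{pf:rates}, extracts what we need from \eqref{C4}.

\begin{lemma}\label{lem:rates}
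Condition \eqref{C4} implies $\kappa_n\sqrt{s_0\log p}\to0$. Moreover, whenever $\kappa_n\to0$,
\begin{equation}\label{eq:rho}
\tau\to0\,,\qquad \rho_n\sim\bar\rho_n:=(1/n+1/r)^{1/2}\,,\qquad \rho_n=o(\lambda)\,.
\end{equation}
\end{lemma}

When $s_0$ is proportional to $p$, this gives $d\rho_n\to0$. A crude variance bound, proved in Appendix~\ref{pf:gram}, then shows that both Gram matrices are close to the identity.

\begin{lemma}\label{lem:gram}
If $\tau=O(1)$, then $\Gamma:=\|\bS-\bI\|_2+\|\bS_*-\phi_w\bI\|_2=O_p(d\rho_n)$.
\end{lemma}

These two facts suffice to couple the whole vector $\hth^u$ with a Gaussian vector.

\begin{theorem}[Gaussian coupling]\label{thm:coupling}
Assume \eqref{C4} and $s_0/p\to c_0>0$. For all large $n$ there is a vector $\zeta\sim\mcN(0,\bI_d)$, defined on the same probability space as the data and $\bR$, such that
\[
\|\hth^u-\theta_0-\sigma\rho_n\zeta\|_2=o_p(\rho_n\sqrt d\,)\,.
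\]
\end{theorem}

The proof is in Appendix~\ref{pf:coupling}. It also explains the scale $\rho_n$. The ridge regression of $y$ on $\bX$ contributes variance $\sigma^2/n$ per coordinate, and the projection independently contributes $\sigma^2/r$.

\subsection{Power and FDR Analysis}
Fix $t_0>0$. For independent $Z,Z'\sim\mcN(0,1)$ define
\[
P_\pm(\mu)=\Prob\big(\pm[f(\mu+Z;1)-f(Z';1)]\ge t_0\big)\,,\qquad P_0=P_+(0)=P_-(0)\,.
\]
We extend $P_\pm$ by their limits $P_+(\infty)=1$ and $P_-(\infty)=0$.

\begin{theorem}[Power and FDP; \citealp{TJ25}]\label{thm:main}
Assume \eqref{C4} and $s_0/p\to c_0\in(0,1)$. Suppose that $|\theta_{0,j}|\ge\mu_n>0$ for all $j\in S_0$, where $\mu_n/(\sigma\rho_n)\to\mu_0\in[0,\infty]$. Then
\begin{align*}
\widehat{\FDP}(\sigma\rho_nt_0)&\le\frac{c_0P_-(\mu_0)+(1-c_0)P_0}{c_0P_+(\mu_0)+(1-c_0)P_0}+o_p(1)\,,\\
\FDP(\sigma\rho_nt_0)&\le\frac{(1-c_0)P_0}{c_0P_+(\mu_0)+(1-c_0)P_0}+o_p(1)\,,\\
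\Power(\sigma\rho_nt_0)&\ge P_+(\mu_0)-o_p(1)\,.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{pf:main}.

\begin{remark}
The three bounds are $\widehat\alpha(\mu_0,t_0)$, $\alpha(\mu_0,t_0)$ and $\beta(\mu_0,t_0)$ in the notation of \citet[Theorem 6]{TJ25}, where the same limits in probability are written with $\limsup$ and $\liminf$. That theorem also assumes the other three growth conditions, a suitable choice of $C_\lambda$, positive signals, and a Lipschitz $f$ of at least linear growth. Theorem~\ref{thm:main} therefore contains it.
\end{remark}

\subsection{Sufficient Condition for Debiasing}
Let $\bR_1$ consist of the first $n$ columns of $\bR$. Tao and Javanmard split $\hth^u-\theta_0$ into a conditionally Gaussian term and a bias:
\[
V=\frac1n\bX^{*\top}\bR_1\xi\,,\qquad \Delta=\hth^u-\theta_0-V\,.
\]
Their bound on $\Delta$ is of independent interest because it makes no assumption on $s_0/p$. We prove it in Appendix~\ref{pf:debias}, both with knockoffs ($d=2p$) and without them ($d=p$).

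\begin{theorem}[Debiasing; \citealp{TJ25}]\label{thm:debias}
Assume \eqref{C3}, \eqref{C4} and $C_\lambda\ge3$. Then $\|\Delta\|_\infty=o_p(\sigma\rho_n)$.
\end{theorem}

\subsection{Example: Smaller Sample Sizes}
Replacing Lemma~\ref{lem:gram} by the standard operator norm bound widens the range of the power theorem. The details are in Appendix~\ref{pf:range}.

\begin{corollary}\label{cor:range}
Theorems~\ref{thm:coupling} and~\ref{thm:main} remain true with \eqref{C4} replaced by $\kappa_n\to0$.
\end{corollary}

\begin{example}
Let $n=p^\alpha$, $\epsilon=p^\gamma$, $B^2=O(p)$ and $\log(1/\delta)=O(\log p)$. Suppose that $\alpha>1$ and $\alpha+\gamma>3/2$, and take $r=p^{1+\nu}$ with $0<\nu<2(\alpha+\gamma)-3$. Then $\lambda\sqrt p\to0$, and \eqref{eq:w} gives $\tau=O(p^{(3+\nu)/2-\alpha-\gamma}\sqrt{\log p}\,)\to0$. Hence Corollary~\ref{cor:range} applies. The corresponding conditions in \citet[Section 4.3]{TJ25} are $\alpha>2$ together with either $\alpha+\gamma>3$ or $\gamma>3/4$.
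\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:rates}}\label{pf:rates}
Let $m$ be the minimum on the right of \eqref{C4}. For $p\ge3$, each of the four terms of
\[
\rho_n^2=\frac1r+\frac1n+\frac1{nr}+\frac{w^2}{nr}
\]
is at most $1/(m^2\log p)$, so $\rho_nm\le2/\sqrt{\log p}$. Since $\kappa_n/\lambda\ge2\sqrt{s_0}$, condition \eqref{C4} gives
\[
\frac{\kappa_n\sqrt{s_0\log p}}{1+\tau}\to0\,.
\]
The numerator is at least $\tau$. Hence $\tau\to0$, and the first claim follows. For \eqref{eq:rho}, note that $\tau\le\kappa_n$, that $1\le\rho_n^2/\bar\rho_n^2\le1+1/n+\tau$, and that $\bar\rho_n=O(\lambda/\sqrt{\log p}\,)$.\qed

\section{Proof of Lemma~\ref{lem:gram}}\label{pf:gram}
The matrix $\bS$ has mean $\bI$, and each of its entries has variance at most $b^2/n$. Given $\bX$, the matrix $\bS_*$ is the average of $xx^\top$ over $r$ independent vectors $x\sim\mcN(0,\bS+\tau\bI)$. So it has conditional mean $\bS+\tau\bI$, and each entry has conditional variance at most $3(b^2+\tau)^2/r$. Summing over the entries,
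\[
\Expected\|\bS-\bI\|_F^2+\Expected\|\bS_*-\bS-\tau\bI\|_F^2=O(d^2/n+d^2/r)=O(d^2\rho_n^2)\,.
\]
The lemma follows from Markov's inequality and the triangle inequality.\qed

\section{Proof of Theorem~\ref{thm:coupling}}\label{pf:coupling}
Since $s_0\asymp d$, Lemmas~\ref{lem:rates} and~\ref{lem:gram} give
\begin{equation}\label{eq:input}
\kappa_n\to0\,,\qquad \kappa_n\Gamma=o_p(\rho_n\sqrt d\,)\,.
\end{equation}
We make no other use of \eqref{C4}. We have $\kappa_n\asymp\tau+\lambda\sqrt d$, so $\rho_n\sqrt d=o(\kappa_n)$ by \eqref{eq:rho}. Thus \eqref{eq:input} implies $d=o(\min\{n,r\})$ and $\Gamma=o_p(1)$.

\paragraph{Two Gaussian vectors.}
The least squares fit of $\bar y$ on $\bXb$ is the ridge estimator
\[
\bar\theta=(\bS+\tau\bI)^{-1}\big(\bS\theta_0+\bX^\top\xi/n\big)\,.
\]
Its residual $e=\bar y-\bXb\bar\theta$ is nonzero and orthogonal to the columns of $\bXb$. Given $(\bX,\xi)$, the jointly Gaussian quantities $\bR e$ and $\bX^*=\bR\bXb$ are therefore independent. Hence
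\begin{equation}\label{eq:sketch}
y^*=\bX^*\bar\theta+\frac{\|e\|_2}{\sqrt r}\,g\,,
\end{equation}
where $g\sim\mcN(0,\bI_r)$ is independent of $(\bX,\xi,\bX^*)$.

For a tall matrix $\bH$ of full column rank put $\bU(\bH)=\bH(\bH^\top\bH)^{-1/2}$, which has orthonormal columns. If the rank is deficient, let $\bU(\bH)$ be a fixed matrix with orthonormal columns. Define
\[
\zeta_1=\bU(\bX)^\top\xi/\sigma\,,\qquad \zeta_2=\bU(\bX^*)^\top g\,.
\]
Then $\zeta_1$ is $\mcN(0,\bI_d)$ given $\bX$, and $\zeta_2$ is $\mcN(0,\bI_d)$ given $(\bX,\xi,\bX^*)$. So they are independent, and
\[
\zeta:=\big(\zeta_1/\sqrt n+\zeta_2/\sqrt r\,\big)/\bar\rho_n\sim\mcN(0,\bI_d)\,.
\]

\paragraph{An exact formula.}
We work on the event $\Gamma\le1/2$, which has high probability and on which $\bS,\bS_*\succeq\bI/2$. Write $u=u(\hth^*)$. Substituting \eqref{eq:sketch} into the definition of $u$ and solving for $\hth^*$ gives
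\[
\hth^*=\bar\theta+\frac{\|e\|_2}{\sqrt{nr}}\,\bS_*^{-1/2}\zeta_2-\bS_*^{-1}u\,.
\]
Now use $\hth^u=\phi_w\hth^*+u$, together with $\bX^\top\xi/n=\sigma\bS^{1/2}\zeta_1/\sqrt n$ and $\phi_w\bS-(\bS+\tau\bI)=\tau(\bS-\bI)$. We obtain
\begin{equation}\label{eq:exact}
\hth^u-\theta_0=\frac{\sigma}{\sqrt n}\bM_1\zeta_1+\frac{\sigma}{\sqrt r}\bM_2\zeta_2
+\tau(\bS+\tau\bI)^{-1}(\bS-\bI)\theta_0+\bS_*^{-1}(\bS_*-\phi_w\bI)u\,,
\end{equation}
where
\[
\bM_1=\phi_w(\bS+\tau\bI)^{-1}\bS^{1/2}\,,\qquad
\bM_2=\phi_w\frac{\|e\|_2}{\sigma\sqrt n}\,\bS_*^{-1/2}\,.
\]

\paragraph{The error terms.}
As $\|\theta_0\|_2=1$ and $\|u\|_2\le\lambda\sqrt d$, the last two terms of \eqref{eq:exact} have total norm at most $2(\tau+\lambda\sqrt d\,)\Gamma$. By \eqref{eq:input} this is $o_p(\rho_n\sqrt d\,)$. Next,
\[
\|\xi\|_2^2-\sigma^2\|\zeta_1\|_2^2\le\|e\|_2^2\le\|\bar y-\bXb\theta_0\|_2^2=\|\xi\|_2^2+2n\tau\,.
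\]
The lower bound is the squared distance from $y$ to the column space of $\bX$, and the upper bound holds because $\bar\theta$ is the least squares fit. Since $d=o(n)$ and $\tau\to0$, we get $\|e\|_2^2/n\to\sigma^2$ in probability.

All eigenvalues of $\bS$ and $\bS_*$ lie within $\Gamma+\tau=o_p(1)$ of $1$. Hence $\|\bM_i-\bI\|_2=o_p(1)$ for $i=1,2$. As $\|\zeta_i\|_2=O_p(\sqrt d\,)$, the sum of the first two terms of \eqref{eq:exact} is within $o_p(\rho_n\sqrt d\,)$ of $\sigma\bar\rho_n\zeta$. Since $\bar\rho_n\sim\rho_n$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Put $T=\hth^u/(\sigma\rho_n)$, $m=\theta_0/(\sigma\rho_n)$ and $G=m+\zeta$. By Theorem~\ref{thm:coupling}, $\|T-G\|_2^2=o_p(p)$. The function $F(x)=f(x\vee0;1)$ is non-decreasing on $\mbR$, and Assumption~\ref{ass:f} gives
\[
W_j/(\sigma\rho_n)=F(|T_j|)-F(|T_{j+p}|)\,.
\]
Abbreviate $N_J^\pm=N_J^\pm(\sigma\rho_nt_0)$. We claim that for deterministic sets $J\subseteq[p]$,
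\begin{equation}\label{eq:count}
N^\pm_J=\sum_{j\in J}P_\pm(m_j)+o_p(p)\,.
\end{equation}

For $v\in\mbR$ consider the events
\[
A_j(v)=\big\{F(|G_j|+v)-F(|G_{j+p}|-v)\ge t_0\big\}\,,\qquad j\in[p]\,.
\]
They are independent, and $\Prob(A_j(0))=P_+(m_j)$. When one of $|G_j|,|G_{j+p}|$ is fixed, the event confines the other to a half-line, possibly empty or all of $\mbR$. Each of these two independent variables has density at most $2/\sqrt{2\pi}<1$. Shifting them one at a time therefore gives $|\Prob(A_j(v))-P_+(m_j)|\le2|v|$.

Fix $\eta>0$. At most $\|T-G\|_2^2/\eta^2=o_p(p)$ coordinates of $T-G$ exceed $\eta$ in absolute value. By the monotonicity of $F$,
\[
\sum_{j\in J}\mathbb I_{A_j(-\eta)}-o_p(p)\le N_J^+\le\sum_{j\in J}\mathbb I_{A_j(\eta)}+o_p(p)\,.
\]
Each sum has variance at most $p$, and its mean is within $2\eta p$ of $\sum_{j\in J}P_+(m_j)$. Since $\eta$ is arbitrary, Chebyshev's inequality proves \eqref{eq:count} for $N_J^+$. Exchanging the roles of $j$ and $j+p$ proves it for $N_J^-$.

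The functions $P_\pm$ are even. They are continuous, being Gaussian convolutions of bounded functions. If $\varphi$ is the standard Gaussian density, then for $\mu,x\ge0$,
\[
\frac{\partial}{\partial\mu}\Prob(|\mu+Z|\le x)=\varphi(x+\mu)-\varphi(x-\mu)\le0\,.
\]
So $|\mu+Z|$ increases stochastically in $\mu\ge0$, which makes $P_+$ non-decreasing and $P_-$ non-increasing there. We have $|m_j|\ge\mu_n/(\sigma\rho_n)\to\mu_0$ on $S_0$, and $m_j=0$ elsewhere. Thus \eqref{eq:count} yields
\[
\frac{N^+_{S_0}}p\ge c_0P_+(\mu_0)-o_p(1)\,,\quad
\frac{N^-_{S_0}}p\le c_0P_-(\mu_0)+o_p(1)\,,\quad
\frac{N^\pm_{[p]\setminus S_0}}p=(1-c_0)P_0+o_p(1)\,.
\]
Finally, $P_0>0$ because $F$ is unbounded. Substituting these estimates into \eqref{eq:criteria} gives the three bounds.\qed

\section{Proof of Theorem~\ref{thm:debias}}\label{pf:debias}
Write $\bar y-\bXb\theta_0=a_1+a_2$, where $a_1=(\xi;0;0)$ and $a_2=(0;-w\theta_0;w)$. Then $V=\bX^{*\top}\bR a_1/n$ and $\bXb^\top a_2/n=-\tau\theta_0$. Put
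\[
\bE=\bS_*-\phi_w\bI\,,\qquad D=\frac1n\bXb^\top(\bR^\top\bR-\bI)a_2\,.
\]
For every $h\in\mbR^d$, the definition of $u$ gives
\begin{equation}\label{eq:score}
u(\theta_0+h)=V+D-\bE h-\phi_wh-\tau\theta_0\,.
\end{equation}
In particular, $\Delta=D-\bE(\hth^*-\theta_0)$ by \eqref{eq:debiased}.

\paragraph{Inner products.}
We use Bernstein's inequality in the following form \citep[Lemma 2.7.7 and Corollary 2.8.3]{Vershynin18}. Suppose that each of $Y,Y'$ is standard Gaussian or bounded by $b$. Then the average of $k$ independent copies of $YY'$ differs from its mean by more than $t\in(0,1]$ with probability at most $2e^{-ckt^2}$, where $c=c(b)>0$.

Lemma~\ref{lem:rates} gives $\lambda\to0$, so $\log p=o(\min\{n,r\})$. A union bound then yields $|\bS-\bI|_\infty=O_p(\sqrt{(\log p)/n}\,)$. Conditioning on the data, it also yields
\[
\max_{a,a'}\frac{|a^\top(\bR^\top\bR-\bI)a'|}{\|a\|_2\|a'\|_2}=O_p\big(\sqrt{(\log p)/r}\,\big)\,,
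\]
where $a,a'$ range over $a_1$, $a_2$ and the columns of $\bXb$. These columns have norm at most $\sqrt{n(b^2+\tau)}$, while $\|a_1\|_2=O_p(\sqrt n)$ and $\|a_2\|_2=\sqrt2\,w$. Therefore
\[
|\bE|_\infty=O_p(\rho_n\sqrt{\log p}\,)\,,\qquad
\|D\|_\infty=O_p\bigg(w\sqrt{\frac{\log p}{nr}}\bigg)\,,\qquad
\Big\|V-\frac{\bX^\top\xi}n\Big\|_\infty=O_p\bigg(\sqrt{\frac{\log p}r}\bigg)\,.
\]
The second bound is $o_p(\rho_n)$ by \eqref{C3}, and the third is $o_p(\lambda)$.

Given $\bX$, coordinate $j$ of $\bX^\top\xi/n$ is $\mcN(0,\sigma^2\bS_{jj}/n)$, and $\max_j\bS_{jj}\le3/2$ with high probability. So $\|\bX^\top\xi/n\|_\infty\le2\sigma\sqrt{(\log p)/n}\le2\lambda/3$, except with probability $2dp^{-4/3}+o(1)$. Combining these bounds with Lemma~\ref{lem:rates} and $2s_0\lambda\le\sqrt{s_0}\,\kappa_n$, we obtain
\begin{equation}\label{eq:good}
\|V+D\|_\infty\le\big(\tfrac23+o_p(1)\big)\lambda\,,\qquad
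s_0|\bE|_\infty=o_p(1)\,,\qquad
\sqrt{s_0}\,\kappa_n|\bE|_\infty=o_p(\rho_n)\,.
\end{equation}

\paragraph{The Lasso restricted to $S_0$.}
The following inequalities hold with high probability, simultaneously for all minimizers $\theta_0+h$ of \eqref{eq:lasso} among vectors supported on $S_0$. Optimality gives $|u_j(\theta_0+h)|\le\lambda$ for $j\in S_0$. Solve \eqref{eq:score} for $\phi_wh_j$ and sum absolute values over $S_0$. Since $\phi_w\ge1$ and $\|\theta_0\|_1\le\sqrt{s_0}$,
\[
\|h\|_1\le2\lambda s_0+\tau\sqrt{s_0}+s_0|\bE|_\infty\|h\|_1\le\sqrt{s_0}\,\kappa_n+\tfrac12\|h\|_1\,.
\]
By \eqref{eq:good}, it follows that $\|\bE h\|_\infty\le2\sqrt{s_0}\,\kappa_n|\bE|_\infty=o_p(\rho_n)$. As $\rho_n=o(\lambda)$, equation \eqref{eq:score} now gives
\[
|u_j(\theta_0+h)|=|(V+D-\bE h)_j|<\lambda\qquad\text{for all }j\notin S_0\,.
\]
Hence $\theta_0+h$ minimizes \eqref{eq:lasso} over all of $\mbR^d$. By strict convexity of the squared loss, all minimizers share the same fitted vector $\bX^*\theta$, and thus the same $u(\theta)$. The strict inequality forces each of them to vanish outside $S_0$. So we may take $h=\hth^*-\theta_0$, and
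\[
\|\Delta\|_\infty\le\|D\|_\infty+\|\bE h\|_\infty=o_p(\rho_n)\,.
\]
This proves the theorem.\qed

\section{Proof of Corollary~\ref{cor:range}}\label{pf:range}
We use the following consequence of \citet[Theorem 4.6.1]{Vershynin18}. If $k\ge d$ and $\bH\in\mbR^{k\times d}$ has i.i.d.\ entries from a fixed sub-Gaussian law with mean $0$ and variance $1$, then $\|\bH^\top\bH/k-\bI\|_2=O_p(\sqrt{d/k}\,)$.

The conditions $\kappa_n\to0$ and $s_0\asymp d$ imply $d=o(\min\{n,r\})$. Apply the bound to $\bX$ and to $\sqrt{r/n}\,\bX^*(\bS+\tau\bI)^{-1/2}$, whose entries are i.i.d.\ $\mcN(0,1)$ given $\bX$. This gives
\[
\|\bS-\bI\|_2=O_p(\sqrt{d/n}\,)\,,\qquad \|\bS_*-\bS-\tau\bI\|_2=O_p(\sqrt{d/r}\,)\,.
\]
Hence $\Gamma=O_p(\rho_n\sqrt d\,)$, and \eqref{eq:input} holds. The rest of Appendices~\ref{pf:coupling} and~\ref{pf:main} is unchanged.\qed

\end{document}
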